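\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}

\title{Stability to Deformations of Deep Convolutional Representations\\
by a Gaussian Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional representations are expected to change little when their input
is slightly deformed. Bietti and Mairal proved this for multilayer
convolutional kernels, by estimating the integral kernel of a commutator and
invoking a further lemma of Mallat. In this paper, we give a short and
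self-contained proof of their theorem. Pooling is an expectation under a
Gaussian law, and a deformation perturbs this law by a relative entropy that
one integration by parts computes. The resulting inequality gives both
stability to deformations and translation invariance, with no estimate of
integral kernels. It also improves the constants: the dependence on the patch
size $\kappa$ in dimension $d$ drops from $\kappa^{d+1}$ to $\kappa$, and the
translation constant becomes $\sqrt2$. A separate refinement replaces the
linear dependence on depth by a square root.
\end{abstract}

\section{Introduction}

Shifting or slightly warping an image rarely changes what it shows, and a good
representation should reflect this. \citet{mallat} formalized the requirement
as Lipschitz stability to the operators $L_\tau x(u)=x(u-\tau(u))$, and
established it for the scattering transform. \citet[Theorem~7]{bm} obtained
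such a guarantee for a multilayer kernel representation $\Phi_n$, made of patch
extraction, pointwise non-linear mappings and Gaussian pooling. It is the main
theorem of their paper, and it passes by the Cauchy--Schwarz inequality to all
the convolutional networks in the reproducing kernel Hilbert space (RKHS)
of~$\Phi_n$.

The difficulty is to move $L_\tau$ across a pooling layer. The signals are only
square integrable, so their values at nearby points cannot be compared. In this
work, we compare instead the \emph{distributions} of the points that pooling
samples. The logarithm of a Gaussian density is quadratic, which makes this
comparison a short calculation.

\subsection{Summary of Main Results}

\paragraph{A short proof of stability.}
Consider $n$ layers, a relative patch size $\kappa$, and a last pooling
scale~$\sigma_n$. We prove that, whenever $\|\nabla\tau\|_\infty\le 1/2$,
\[
\|\Phi_n(L_\tau x)-\Phi_n(x)\|\le
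\Big(C_1(1+n)\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_n}\|\tau\|_\infty\Big)\|x\|,
\]
where, here and in the rest of the paper,
\begin{equation}\label{eq:constants}
C_1=2^{d/2}\sqrt{2\kappa^2+6d},\qquad C_2=\sqrt2 .
\end{equation}
This is the bound of \citet{bm}, under the same hypotheses. Apart from the
usual induction over layers, the proof consists of one inequality on Gaussian
averages (Lemma~\ref{lem:gauss}), applied at each location and then integrated.

\paragraph{Better dependence on the architecture.}
The original constant $C_1$ is of order $\kappa^{d+1}$, and the original $C_2$
grows exponentially with $d$. Both are improved by~\eqref{eq:constants}. We also
show that $1+n$ may be replaced by $1+3\sqrt n$. This last result is an
addition, and the proof of the main theorem does not use it.

\subsection{Related Work}

The proof of \citet{bm} adapts Lemma~E.1 of \citet{mallat}. It conjugates the
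commutator of $L_\tau$ with a shifted pooling operator, computes the integral
kernel of the result, and splits this kernel in two by linearizing $\tau$. Each
part is bounded through Taylor's formula, decay estimates and Schur's test, and
one part needs a further division into near and far regions. Translation
invariance is a second estimate, quoted from Lemma~2.11 of \citet{mallat}. We
keep the induction over layers of \citet[Proposition~4]{bm}, with a shorter last
step, and replace all the rest.

The later treatments that we know rely on the same tools. \citet{roy} invokes
these two estimates for equivariant networks. In dimension one,
\citet[Lemma~4.9]{chung} bounds $AL_\tau-A$ directly for a pooling operator $A$,
as we do for the last layer, but by splitting a kernel and applying Schur's
test. \citet{nt} and \citet{gt} study commutators with whole wavelet and
wave-packet filter banks, a harder problem that we do not address.

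The two ingredients of Lemma~\ref{lem:gauss} are classical. Bounding a
difference of expectations by the Hellinger distance, and the latter by the
relative entropy, is standard in statistics \citep[see, e.g.,][]{stuart}. The
entropy calculation for a transported Gaussian goes back to the change of
variables formula of \citet{ramer}, and underlies the transport inequality of
\citet{talagrand}; a recent instance, with the same bound on the
log-determinant, is \citet[Lemma~A.1]{lu}. Our contribution is to see that these
facts yield the whole stability theorem. We prove both in the form we need.

\subsection{Notation and Basic Mathematical Tools}

Signals are elements of $L^2(\R^d,\Hc)$, where $\Hc$ is a Hilbert space. We
write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert, $L^2$ and
operator norms, and $[A,B]=AB-BA$. For a $C^1$ map $\tau:\R^d\to\R^d$, we set
$\|\tau\|_\infty=\sup_u|\tau(u)|$ and
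$\|\nabla\tau\|_\infty=\sup_u\|\nabla\tau(u)\|$. The letter $Z$ denotes a
standard Gaussian vector in $\R^d$, with density
$h(z)=(2\pi)^{-d/2}e^{-|z|^2/2}$. For a random variable $X$ with values in a
Hilbert space, $\|X\|_2=(\E\|X\|^2)^{1/2}$. The three calculus facts that we use
are listed in Appendix~\ref{app:tools}.

\subsection{Organization of the Paper}

Section~\ref{sec:construction} recalls the representation.
Section~\ref{sec:stability} states and discusses the stability results, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the
proof of the main theorem, and Appendix~\ref{app:depth} that of the refinement
in depth.

\section{Construction of the Multilayer Convolutional Kernel}
\label{sec:construction}

We recall the model of \citet{bm}. Layer $k$ sends $L^2(\R^d,\Hc_{k-1})$ to
$L^2(\R^d,\Hc_k)$ in three steps.

\paragraph{Patch extraction operator.}
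Let $S_k\subset\R^d$ be a compact patch shape with uniform probability measure
$\nu_k$, and let $\Pc_k=L^2(S_k,\nu_k;\Hc_{k-1})$. The operator
$P_ky(u)=(y(u+c))_{c\in S_k}\in\Pc_k$ is a linear isometry, by Fubini's theorem.

\paragraph{Kernel mapping operator.}
We set $M_ky(u)=\varphi_k(y(u))$, where $\varphi_k:\Pc_k\to\Hc_k$ is the RKHS
mapping of the kernel
\[
K_k(z,z')=\|z\|\|z'\|\sum_{j\ge0}b_jt^j,\qquad
t=\frac{\langle z,z'\rangle}{\|z\|\|z'\|},
\]
with $K_k=0$ if $z$ or $z'$ is zero. The coefficients may depend on $k$, and
satisfy
\begin{equation}\tag{A1}\label{eq:a1}
b_j\ge0,\qquad \sum_j b_j=\sum_j jb_j=1 .
\end{equation}
Thus $\|\varphi_k(z)\|=\|z\|$. Since $t^j\ge1+j(t-1)$ on $[-1,1]$, we also have
$K_k(z,z')\ge\langle z,z'\rangle$, and hence
$\|\varphi_k(z)-\varphi_k(z')\|\le\|z-z'\|$. So $M_k$ preserves norms and is
non-expansive. Because it acts pointwise, it commutes with $L_\tau$.

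\paragraph{Pooling operator.}
The operator $A_k$ is the convolution with $\sigma_k^{-d}h(\cdot/\sigma_k)$ for
a scale $\sigma_k>0$. We write it as
\[
A_ky(u)=\E\,y(u+\sigma_kZ).
\]
It is an average of translations, so $\|A_k\|\le1$.

\paragraph{Multilayer construction.}
With an initial pooling operator $A_0$, the representation of a signal $x$ in
$L^2(\R^d,\Hc_0)$ is
\[
\Phi_n(x)=A_nM_nP_nA_{n-1}\cdots A_1M_1P_1A_0x .
\]
The patches are tied to the pooling scales by assuming, for some $\kappa>0$,
that
\begin{equation}\tag{A2}\label{eq:a2}
\sup_{c\in S_k}|c|\le\kappa\sigma_{k-1}\qquad\text{for }k=1,\dots,n.
\end{equation}

\section{Stability to Deformations}
\label{sec:stability}

Throughout this section, $\tau:\R^d\to\R^d$ is a $C^1$ map with
$\|\nabla\tau\|_\infty\le1/2$.

\subsection{Stability Results and Translation Invariance}

\paragraph{General bound for stability.}
Following \citet{bm}, we first reduce the problem to linear operators.

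\begin{proposition}[Reduction to single layers]\label{prop:layers}
For every $x$ in $L^2(\R^d,\Hc_0)$,
\[
\|\Phi_n(L_\tau x)-\Phi_n(x)\|\le
\Big(\sum_{k=1}^n\|[P_kA_{k-1},L_\tau]\|+\|A_nL_\tau-A_n\|\Big)\|x\| .
\]
\end{proposition}

\paragraph{Bound on Gaussian averages.}
At a given location, each operator on the right-hand side compares two averages
of the same function, one at a Gaussian point and one at a displaced Gaussian
point. The next lemma controls such a difference without any regularity of the
function.

\begin{lemma}[Stability of Gaussian averages]\label{lem:gauss}
Let $\delta:\R^d\to\R^d$ be $C^1$ with $\|\nabla\delta\|_\infty\le\eps\le1/2$,
and let $Y=Z+\delta(Z)$. For any $f:\R^d\to\Hc$ such that $f(Y)$ and $f(Z)$ are
square integrable,
\[
\|\E f(Y)-\E f(Z)\|\le
\Big(\tfrac12\E|\delta(Z)|^2+d\eps^2\Big)^{1/2}
\big(\|f(Y)\|_2+\|f(Z)\|_2\big).
\]
\end{lemma}

\paragraph{Bounds on the operator norms.}
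For a commutator, $\delta$ is an increment of $\tau$ over a distance comparable
to the pooling scale, divided by that scale. It is then controlled by
$\|\nabla\tau\|_\infty$. For the last layer, $\delta$ is a value of $\tau$
divided by $\sigma_n$. Integrating Lemma~\ref{lem:gauss} over locations gives
both of the following bounds.

\begin{lemma}[Stability and invariance of pooling]\label{lem:pooling}
Under~\eqref{eq:a2}, for $k=1,\dots,n$,
\[
\|[P_kA_{k-1},L_\tau]\|\le C_1\|\nabla\tau\|_\infty
\quad\text{and}\quad
\|A_nL_\tau-A_n\|\le C_1\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_n}\|\tau\|_\infty .
\]
\end{lemma}

Substituting these bounds into Proposition~\ref{prop:layers} gives the theorem.

\begin{theorem}[Stability bound]\label{thm:main}
Assume \eqref{eq:a1}, \eqref{eq:a2} and $\|\nabla\tau\|_\infty\le1/2$. For every
$x$ in $L^2(\R^d,\Hc_0)$,
\[
\|\Phi_n(L_\tau x)-\Phi_n(x)\|\le
\Big(C_1(1+n)\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_n}\|\tau\|_\infty\Big)\|x\|,
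\]
with $C_1=2^{d/2}\sqrt{2\kappa^2+6d}$ and $C_2=\sqrt2$.
\end{theorem}

\subsection{Discussion of the Stability Bound (Theorem~\ref{thm:main})}

\paragraph{Comparison with \citet{bm}.}
Their theorem asks for a constant $C_1$ that depends only on $\kappa$ and on the
$d$-dimensional Gaussian $h$, which is the case here. Their translation constant
is
\[
2^d\|\nabla h\|_1=2^d\,\E|Z|\ge2\sqrt{2/\pi}>\sqrt2 .
\]
Theorem~\ref{thm:main} therefore implies their statement in every dimension. As
in their result, the scales $\sigma_k$ are arbitrary, the signal is only in
$L^2$, and $\tau$ needs no second derivative.

\paragraph{Other non-linear mappings.}
We use~\eqref{eq:a1} only to know that $\varphi_k$ is non-expansive and vanishes
at zero. The theorem thus also covers the projected mappings of convolutional
kernel networks. If $\varphi_k$ is $\rho_k$-Lipschitz and vanishes at zero, the
same induction multiplies the bound by $\prod_k\rho_k$, as in \citet{bm}.

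\paragraph{Role of depth.}
The left-hand side of Lemma~\ref{lem:gauss} does not change when a constant is
subtracted from $f$. The error at a layer can then be charged to the energy that
pooling removes at this layer. These energies sum to at most the energy of the
input, which leads to the following refinement.

\begin{proposition}[Square-root dependence on depth]\label{prop:depth}
Theorem~\ref{thm:main} remains true when $1+n$ is replaced by $1+3\sqrt n$.
\end{proposition}

\section{Discussion and Concluding Remarks}
\label{sec:conclusion}

Stability and translation invariance of $\Phi_n$ have the same source: a
Gaussian law changes little, in relative entropy, under a map close to the
identity. In this argument the patch size enters only through the second moment
$\E|c/\sigma+Z|^2\le\kappa^2+d$, whereas the original proof integrates over a
ball of radius $2\kappa$. This accounts for the gain of a factor $\kappa^d$.

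Our calculation uses the Gaussian form of the pooling filter, which is the
setting of the theorem of \citet{bm}. Their kernel estimates use only the decay
of $h$ and $\nabla h$, and so remain useful for other filters, signed ones in
particular. We do not know whether the rate $\sqrt n$ is optimal.

\appendix

\section{Useful Mathematical Tools}
\label{app:tools}

Let $g:\R^d\to\R^d$ be $C^1$ with $\|\nabla g\|_\infty\le\eps\le1/2$.

\paragraph{Change of variables.}
The maps $u\mapsto u\pm g(u)$ are $C^1$-diffeomorphisms of $\R^d$, by the
contraction principle and the inverse function theorem. Their Jacobian
determinants are at least $(1-\eps)^d$, since for $|t|\le1$ all singular values
of $I+t\nabla g$ are at least $1-\eps$. Hence
\begin{equation}\label{eq:lambda}
\|L_g\|\le\lambda:=(1-\eps)^{-d/2}\le2^{d/2}.
\end{equation}

\paragraph{Integration by parts.}
Since $\nabla h(z)=-zh(z)$ and $g$ grows at most linearly,
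\begin{equation}\label{eq:ibp}
\E\langle Z,g(Z)\rangle=\E\tr\nabla g(Z).
\end{equation}

\paragraph{Logarithm series.}
For a real $d\times d$ matrix $B$ with $\|B\|\le\eps$,
\begin{equation}\label{eq:logdet}
\tr B-\log\det(I+B)=\sum_{m\ge2}\frac{(-1)^m}{m}\tr(B^m)
\le\frac d2\sum_{m\ge2}\eps^m\le d\eps^2 .
\end{equation}

\section{Proofs of Stability Results}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:layers}}

\begin{proof}
Let $y_0=x$ and $y_k=M_kP_kA_{k-1}y_{k-1}$, so that $\|y_k\|\le\|x\|$. Define
$y_k'$ in the same way from $y_0'=L_\tau x$, and set $r_k=y_k'-L_\tau y_k$. Then
$r_0=0$. As $M_k$ is non-expansive and commutes with $L_\tau$,
\begin{equation}\label{eq:step}
\|r_k\|\le\|P_kA_{k-1}y_{k-1}'-L_\tau P_kA_{k-1}y_{k-1}\|
\le\|A_{k-1}r_{k-1}\|+\|[P_kA_{k-1},L_\tau]y_{k-1}\| .
\end{equation}
Thus $\|r_n\|\le\sum_{k=1}^n\|[P_kA_{k-1},L_\tau]\|\,\|x\|$, and we conclude with
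\begin{equation}\label{eq:last}
\Phi_n(L_\tau x)-\Phi_n(x)=A_nr_n+(A_nL_\tau-A_n)y_n. \qedhere
\end{equation}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
Let $R=\det(I+\nabla\delta(Z))\,h(Y)/h(Z)>0$. The change of variables
$z\mapsto z+\delta(z)$ gives $\E[R\,F(Y)]=\E F(Z)$ whenever $F(Z)$ is
integrable. In particular $\E R=1$, $\|\sqrt R\,f(Y)\|_2=\|f(Z)\|_2$, and
\[
\E f(Y)-\E f(Z)=\E\big[(1-R)f(Y)\big]
=\E\big[(1-\sqrt R)\,\big(f(Y)+\sqrt R\,f(Y)\big)\big].
\]
By the Cauchy--Schwarz inequality, the norm of this vector is at most
\[
\|1-\sqrt R\|_2\,\big(\|f(Y)\|_2+\|f(Z)\|_2\big).
\]
Using $\E R=1$, then $1-s\le-\log s$, and finally \eqref{eq:ibp}
and~\eqref{eq:logdet}, we get
\begin{align*}
\|1-\sqrt R\|_2^2&=2\,\E(1-\sqrt R)\le-\E\log R\\
&=\E\Big[\tfrac12|\delta(Z)|^2+\langle Z,\delta(Z)\rangle
  -\log\det(I+\nabla\delta(Z))\Big]
\le\tfrac12\E|\delta(Z)|^2+d\eps^2. \qedhere
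\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pooling}}

\begin{proof}
Let $\eps=\|\nabla\tau\|_\infty$, with $\lambda$ as in~\eqref{eq:lambda}. Fix a
signal $y$, a pooling operator $A$ of scale $\sigma$, a vector $c$, and
$\tau'\in\{\tau,0\}$. For $u$ in $\R^d$, define
\[
f_u(z)=y(u-\tau'(u)+c+\sigma z),\qquad
\delta_u(z)=\frac{\tau'(u)-\tau(u+c+\sigma z)}{\sigma},\qquad
Y_u=Z+\delta_u(Z).
\]
Then $\|\nabla\delta_u\|_\infty\le\eps$ and $f_u(Y_u)=L_\tau y(u+c+\sigma Z)$, so
that
\[
\Delta(u):=(AL_\tau y)(u+c)-(Ay)(u-\tau'(u)+c)=\E f_u(Y_u)-\E f_u(Z).
\]
Integrating in $u$ for fixed $Z$ shows that
\[
\int\|f_u(Y_u)\|_2^2\,du=\|L_\tau y\|^2,\qquad
\int\|f_u(Z)\|_2^2\,du\le\|L_{\tau'}\|^2\|y\|^2 .
\]
Lemma~\ref{lem:gauss} and the triangle inequality in $L^2(\R^d)$ therefore give
\begin{equation}\label{eq:master}
\|\Delta\|\le\theta\,\big(\|L_\tau\|+\|L_{\tau'}\|\big)\|y\|
\qquad\text{for any }
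\theta\ge\sup_u\Big(\tfrac12\E|\delta_u(Z)|^2+d\eps^2\Big)^{1/2}.
\end{equation}

\paragraph{Bound on $\|[P_kA_{k-1},L_\tau]\|$.}
Take $A=A_{k-1}$, $\tau'=\tau$ and $c\in S_k$. Then $\Delta$ is the coordinate
$c$ of $[P_kA_{k-1},L_\tau]y$. By~\eqref{eq:a2},
\[
\E|\delta_u(Z)|^2\le\eps^2\,\E|c/\sigma+Z|^2\le\eps^2(\kappa^2+d).
\]
So \eqref{eq:master} holds with $\theta=\eps\sqrt{(\kappa^2+3d)/2}$, and
$\|\Delta\|\le2\lambda\theta\|y\|\le C_1\eps\|y\|$. Squaring and averaging over
$c$ gives the first bound.

\paragraph{Bound on $\|A_nL_\tau-A_n\|$.}
Take $A=A_n$, $\tau'=0$ and $c=0$. Then $\Delta=(A_nL_\tau-A_n)y$, and
\eqref{eq:master} holds with
$\theta=\|\tau\|_\infty/(\sqrt2\,\sigma_n)+\sqrt d\,\eps$. Together with the
trivial bound $\lambda+1$, this yields
\[
\|A_nL_\tau-A_n\|\le(\lambda+1)\min(\theta,1)\le2\theta+\lambda-1 .
\]
As $\lambda$ is a convex function of $\eps\in[0,1/2]$, we have
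$\lambda-1\le2\eps(2^{d/2}-1)$. The second bound follows, because
$2(\sqrt d+2^{d/2}-1)\le2\sqrt d\,2^{d/2}\le C_1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of the Refinement in Depth (Proposition~\ref{prop:depth})}
\label{app:depth}

\begin{proof}
We keep the notation of Appendix~\ref{app:proofs}, with $\tau'=\tau$ and
$\theta=\eps\sqrt{(\kappa^2+3d)/2}$. By~\eqref{eq:last},
Lemma~\ref{lem:pooling} and $2\lambda\theta\le C_1\eps$, it suffices to prove
\[
\|r_n\|\le6\lambda\theta\sqrt n\,\|x\| .
\]
We always have $\|r_n\|\le\|y_n'\|+\|L_\tau y_n\|\le2\lambda\|x\|$, so we may
assume $\theta\sqrt n\le1/3$. Set $\eta=3\theta/2$, so that
$\theta/(1-\theta)\le\eta$ and $n\eta^2\le1/4$.

\paragraph{Error at one layer.}
Write $\sd(X)=\|X-\E X\|_2$, and define a seminorm $D_k$ by
\[
D_k(y)^2=\int\sd\big(y(u+\sigma_kZ)\big)^2du=\|y\|^2-\|A_ky\|^2 .
\]
Take $A=A_k$ and $c\in S_{k+1}$. Lemma~\ref{lem:gauss}, applied to
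$f_u-\E f_u(Z)$, gives
\[
\|\Delta(u)\|\le\theta\,\big(\sd(f_u(Y_u))+\|\Delta(u)\|+\sd(f_u(Z))\big).
\]
We move $\theta\|\Delta(u)\|$ to the left-hand side, and integrate over $u$ and
$c$ as before. This gives
\[
\|[P_{k+1}A_k,L_\tau]y\|\le\eta\,\big(D_k(L_\tau y)+\lambda D_k(y)\big).
\]
Now $D_k(L_\tau y_k)\le D_k(r_k)+D_k(y_k')$. With
$a_k=D_k(y_k')+\lambda D_k(y_k)$, inequality~\eqref{eq:step} and the
Cauchy--Schwarz inequality in $\R^2$ yield
\[
\|r_{k+1}\|\le\|A_kr_k\|+\eta D_k(r_k)+\eta a_k
\le\sqrt{1+\eta^2}\,\|r_k\|+\eta a_k .
\]

\paragraph{Sum over layers.}
The energies $D_k(y_k)^2=\|y_k\|^2-\|y_{k+1}\|^2$ telescope, as in the energy
balance of the scattering transform \citep{mallat}. Thus
$\sum_{k<n}D_k(y_k)^2\le\|x\|^2$, and likewise
$\sum_{k<n}D_k(y_k')^2\le\lambda^2\|x\|^2$. It follows that
$\sum_{k<n}a_k\le2\lambda\sqrt n\,\|x\|$, and
\[
\|r_n\|\le(1+\eta^2)^{n/2}\,\eta\sum_{k<n}a_k
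\le3e^{1/8}\lambda\theta\sqrt n\,\|x\|
\le6\lambda\theta\sqrt n\,\|x\|. \qedhere
\]
\end{proof}

\end{document}
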